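\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,booktabs}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bsmat}{\left[\begin{smallmatrix}}
\newcommand{\esmat}{\end{smallmatrix}\right]}

\title{On the Spectra of Quadratic Palindromic Systems\\ That Are Determined by Their Eigenpairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which Jordan forms can belong to a quadratic $\star$-(anti)-palindromic system of order $n$, with nonsingular leading coefficient, that is determined up to a scalar by its eigenvalues and Jordan chains. For $n\ge5$ we answer this for all four palindromic structures and all Jordan forms. The minimal polynomial must have degree at least five, and the two largest Weyr numbers must add up to at most $n$, except for one explicit family for each transpose structure, in which they add up to $n+1$. Under these conditions a generic system with the given Jordan form is so determined. We also compute the least dimension of the solution space that a Jordan form allows, and describe the decoupling of a generic system. This is done for all Jordan forms in the conjugate transpose cases. In the transpose cases it is done when $\pm1$ are not eigenvalues and the minimal polynomial has degree at least five.
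\end{abstract}

\section{Introduction}

We study the complex $\star$-(anti)-palindromic systems
\begin{equation}\label{pal}
Q(\lambda)=\lambda^2A_1^{\star}+\lambda A_0+\epsilon A_1,\qquad A_0^{\star}=\epsilon A_0,\qquad \det A_1\ne0,
\end{equation}
of order $n$. Here $\epsilon=\pm1$, and $\star$ is the transpose $\top$ or the conjugate transpose $*$, so there are four structures. Such systems occur in models of rail vibration and of surface acoustic waves; see \cite{MMMM}. The eigenvalues and Jordan chains of $Q$ are recorded in a standard pair $(X,J)$, where $J$ is a Jordan matrix of order $2n$. We call $J$ \emph{admissible} for a given structure if it arises in this way.

Inverse problems in which only $J$ is prescribed are treated in \cite{AlAmmari,DDMP}. When $X$ is prescribed too, Cai and Qian \cite{CQ} parametrize the solutions by the nonsingular elements of
\[
\bS_{(X,J)}=\{S\in\C^{2n\times2n} \mid S^{\star}=-\epsilon S,\ JSJ^{\star}=S,\ XSX^{\star}=0\};
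\]
see also \cite{AT,ZWM}. This is a complex vector space for $\star=\top$ and a real one for $\star=*$, and its dimension is understood accordingly. The solution is unique up to a scalar exactly when the dimension is one. Cai and Qian relate larger dimensions to joint block diagonalization of the coefficients, following \cite{CX,CSX} for self-adjoint systems. The same relation for arbitrary sets of matrices is developed in \cite{CL}.

These uniqueness results start from given eigenvectors or given coefficients, and the block diagonalization theorems of \cite{CQ} assume that all geometric multiplicities are one. With larger multiplicities, $J$ alone can rule out uniqueness, whatever the eigenvectors are. We determine when this happens. To our knowledge the question has not been raised before.

The answer depends on the Weyr numbers
\[
w_j(\mu)=\dim\ker(J-\mu I)^j-\dim\ker(J-\mu I)^{j-1}.
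\]
Put the nonzero ones, for all eigenvalues together, in one list $m_1\ge\dots\ge m_d$, always with $w_j(\mu)$ before $w_{j+1}(\mu)$. Set $m_i=0$ for $i>d$, and let $\lambda_i$ be the eigenvalue to which $m_i$ belongs. Then $\sum m_i=2n$, and the minimal polynomial of $J$ is $p(\lambda)=\prod_{i=1}^d(\lambda-\lambda_i)$. We prove that for $n\ge5$ an admissible $J$ allows uniqueness if and only if $d\ge5$ and one of the following holds:
\begin{itemize}
\item[(a)] $m_1+m_2\le n$;
\item[(b)] $\star=\top$, \ $m_1+m_2=n+1$, \ $m_2>m_3$, \ and \ $\lambda_1\lambda_2=-\epsilon$.
\end{itemize}
Defective eigenvalues and the eigenvalues $\pm1$ are allowed. For $\star=*$ the criterion follows from a closed formula for the least value of $\dim\bS_{(X,J)}$.

For $\star=*$ and diagonal $J$, the problem reduces to the endomorphisms of generic subspaces of $\C^n$, which are governed by Kac's canonical decomposition for a star quiver \cite{Kac}. Our dimension counts (Lemmas~\ref{lem:split}--\ref{lem:ineq}) adapt arguments of Kac and Schofield \cite{Kac,Sch} to arbitrary Jordan forms. For $\star=\top$ these counts do not control isotropic subsystems. The main new step handles them: in a generic system they are rigid, and rigidity produces a subsystem of order one (Lemmas~\ref{lem:iso} and \ref{lem:rigid}).

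Section~\ref{sec:pre} restates the spectral decomposition in terms of Lagrangian subspaces and collects facts on generic subspaces. Section~\ref{sec:up} treats the uniqueness problem, first for $\star=*$ and then for $\star=\top$. Section~\ref{sec:ex} gives examples, and section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Spectral decomposition and triples}

A pair $(X,T)\in\C^{n\times2n}\times\C^{2n\times2n}$ is a \emph{standard pair} of $Q$ if $\bsmat X\\ XT\esmat$ is nonsingular and $A_1^{\star}XT^2+A_0XT+\epsilon A_1X=0$.

\begin{Theorem}[{\cite[Theorems 2.1 and 3.1]{CQ}, \cite[Theorem 2.2]{ZWM}}]\label{thm:sd}
Let $T$ and $\bsmat X\\ XT\esmat$ be nonsingular. The systems \eqref{pal} with standard pair $(X,T)$ correspond one to one to the nonsingular $S\in\bS_{(X,T)}$, through
\begin{equation}\label{coef}
A_1=\epsilon(XT^{-1}SX^{\star})^{-1},\qquad A_0=-A_1XT^{-2}SX^{\star}A_1 .
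\end{equation}
\end{Theorem}

Put $V=\C^{2n}$, $L=\ker X$ and $\omega(x,y)=x^{\star}S^{-1}y$. The conditions of the theorem say that $T$ is an isometry of $\omega$, that $L$ is \emph{Lagrangian} ($L=L^{\perp}$), and that $V=L\oplus TL$. Changing $X$ with $L$ fixed changes $Q$ by a congruence. The columns of $Y=SX^{\star}$ form a basis of $L$. Applying $\star$ to the equation of the standard pair and using $ST^{\star}=T^{-1}S$ gives
\begin{equation}\label{left}
T^2YA_1^{\star}+TYA_0+\epsilon YA_1=0 .
\end{equation}

We also need these objects without the form. A \emph{triple} of order $n$ consists of a space $V$, an invertible operator $T$ and an $n$-dimensional subspace $L$ with $V=L\oplus TL$. It is equivalent to the pair of operators $C_0,C_1$ on $L$ defined by $T^2x+TC_1x+C_0x=0$, and $T$ is a companion operator of $\lambda^2I+\lambda C_1+C_0$. For the triple of $Q$ this polynomial is $Q(\lambda)A_1^{-\star}$, by \eqref{left}.

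A \emph{morphism} of triples is a linear map that intertwines the operators $T$ and respects the subspaces $L$. Equivalently, its restriction to $L$ intertwines the pairs $(C_0,C_1)$. \emph{Subtriples} correspond to common invariant subspaces of $C_0$ and $C_1$. They are the $T$-invariant subspaces $V_1$ such that $L_1=L\cap V_1$ has half the dimension of $V_1$. Thus kernels, images, quotients and composition factors are defined. A subtriple is \emph{proper} if it is neither $0$ nor $V$, and a nonzero triple is \emph{irreducible} if it has no proper subtriple.

A triple of order one is called \emph{scalar} and is written $[q]$, where $q$ is its monic quadratic. The scalar subtriples of $V$ are the spaces
\[
V_x=\operatorname{span}\{x,Tx\},\qquad 0\ne x\in L\cap\ker q(T),
\]
where the roots of $q$ are eigenvalues of $T$. Hence only finitely many $q$ need to be considered. The number $\dim\ker q(T)$ is a sum of at most two of the $m_i$.

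The Weyr numbers of any subquotient of $V$ form a vector $a$, indexed like $m=(m_i)$, with $0\le a\le m$. These vectors add under direct sums. If $V'$ and $V''$ have Weyr vectors $a$ and $b$, the intertwining maps form a space of dimension
\begin{equation}\label{hom}
\dim\Hom_T(V',V'')=\langle a,b\rangle=\textstyle\sum_i a_ib_i .
\end{equation}
The unit vectors are written $e_i$. In a triple $L$ contains no eigenvector, so no Weyr number exceeds the order. Conversely, every invertible $T$ of order $2n$ with $m_1\le n$ belongs to a triple \cite[Theorem 1.7]{GLR}.

Now let $V$ be the triple of $Q$. If $V_1$ is a subtriple of order $r$, then $V_1^{\perp}$ is a subtriple of order $n-r$, because $L\cap V_1^{\perp}=(L+V_1)^{\perp}$. If $V_1$ is nondegenerate for $\omega$, then \eqref{coef} shows that $Q$ is congruent to a block diagonal system with blocks of orders $r$ and $n-r$.

For $\star=\top$, we say that a triple has \emph{type} $\epsilon$ if it is the triple of some system \eqref{pal}. Equivalently, it carries some nondegenerate $T$-invariant form with $\omega(y,x)=-\epsilon\omega(x,y)$ for which $L$ is Lagrangian. Such a triple has $\det T=\epsilon^n$. The scalar triples of type $1$ are the $[\lambda^2+\alpha\lambda+1]$, and the only one of type $-1$ is $[\lambda^2-1]$.

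\begin{Lemma}\label{lem:end}
Let $\cE$ be the endomorphism algebra of the triple of $Q$, and let $\cE^+$ be its $\omega$-self-adjoint part. Then $\bS_{(X,T)}=\cE^+S$, and the following hold.
\begin{itemize}
\item[(i)] If $\star=*$, then $\dim\bS_{(X,T)}=\dim_{\C}\cE$.
\item[(ii)] If $\star=\top$ and there is a proper subtriple of type $\epsilon$, then $\dim\bS_{(X,T)}\ge2$.
\item[(iii)] If $\star=\top$ and $\dim\bS_{(X,T)}\ge2$, then there is a proper subtriple that is either nondegenerate for $\omega$, or isotropic for $\omega$ and of type $\epsilon$.
\end{itemize}
\end{Lemma}

\begin{proof}
The three conditions for $ES\in\bS_{(X,T)}$ say that $E$ is self-adjoint, that $ET=TE$, and that $EL\subset L$. Since $L$ is Lagrangian, $\cE$ is closed under adjoints. For $\star=*$ this gives $\cE=\cE^+\oplus\mathrm{i}\cE^+$, which is (i).

In (ii), let $f:V_1\to V$ be the inclusion, and let $f^{\dagger}$ be its adjoint with respect to $\omega$ and the form that gives $V_1$ its type. Then $f^{\dagger}$ is a surjective morphism, and $ff^{\dagger}\in\cE^+$ is singular and nonzero.

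In (iii), take $E\in\cE^+\setminus\C I$. If $E$ has two distinct eigenvalues, a spectral projection lies in $\cE^+$, and its image is nondegenerate. Otherwise subtract the eigenvalue and take a power, so that $E\ne0$ and $E^2=0$. Then $\im E$ is an isotropic subtriple, and the form $\omega_1(Ex,Ey)=\omega(Ex,y)$ gives it type $\epsilon$.
\end{proof}

\subsection{Generic subspaces}

Fix $T$ and $\omega$, and let $\cG$ be the Grassmannian of $n$-dimensional subspaces of $V$. A property is \emph{generic} on a variety if it holds on a dense Zariski open subset. A \emph{generic system} with Jordan form $J$ is one given by $T=J$, any form $\omega$ that occurs for $J$, and a generic Lagrangian $L$. The dimensions of $\cE$ and $\cE^+$ are upper semicontinuous in $L$, so a generic lower bound holds for all $L$.

For $\star=*$ the Lagrangians are the graphs of unitary matrices in suitable coordinates. They are Zariski dense in $\cG$, so a generic Lagrangian has any given property that is generic on $\cG$.

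For $\star=\top$ we use the following standard facts. The Lagrangians form a smooth projective variety $\cL$ of dimension $n(n+\epsilon)/2$. It is irreducible for $\epsilon=1$. For $\epsilon=-1$ it has two components, which are exchanged by the isometries of determinant $-1$ and preserved by the others, and $L$ and $L'$ lie in the same component if and only if $\dim(L\cap L')\equiv n \pmod 2$.

The Lagrangians containing an isotropic vector $x\ne0$ correspond to the Lagrangians of $x^{\perp}/\C x$. They form a subvariety $\cL_x$ of codimension $\nu$, where $\nu=n$ for $\epsilon=1$ and $\nu=n-1$ for $\epsilon=-1$.

Call a bilinear form \emph{$\epsilon$-symmetric} if $\xi(y,x)=\epsilon\xi(x,y)$. The tangent space of $\cL$ at $L$ is the space of all $\epsilon$-symmetric forms on $L$. A curve $L_t$ has the tangent $\xi(x,y)=\omega(\dot x,y)=-\omega(x,\dot y)$, where $x_t,y_t\in L_t$ are curves through $x,y$.

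We also use the classification of complex isometries \cite{Wall}. For $\star=\top$, an invertible Jordan form of even order belongs to an isometry if and only if two conditions hold. The blocks at $\mu$ and $1/\mu$ must have the same sizes. At each of $\pm1$, every odd size (for $\epsilon=1$) or every even size (for $\epsilon=-1$) must occur an even number of times. The Jordan form determines $(V,\omega,T)$ up to isomorphism.

\begin{Lemma}\label{lem:gp}
Let $\star=\top$ and let $U\subset V$ have dimension at most $n$. If $\epsilon=-1$, assume that $U$ is not Lagrangian. Then $L\cap U=0$ for generic $L\in\cL$.
\end{Lemma}

\begin{proof}
The isotropic lines $\C x$ in $U$ form a variety of dimension less than $\nu$, and each $\cL_x$ has codimension $\nu$.
\end{proof}

Let $q^{\vee}$ be the monic quadratic whose roots are the reciprocals of those of $q$. For $\star=\top$ we have $(\ker q(T))^{\perp}=\im q^{\vee}(T)$. If $\ker q(T)$ contains a Lagrangian, it contains this image, so $q(T)q^{\vee}(T)=0$. Therefore
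\begin{equation}\label{nolag}
d\ge5\quad\Longrightarrow\quad \ker q(T)\text{ contains no Lagrangian.}
\end{equation}

The next lemma is a realizability statement like those of \cite{AlAmmari,DDMP}. We prove it because it is needed on both components of $\cL$.

\begin{Lemma}\label{lem:adm}
Let $\star=\top$, and let $T$ be an isometry with $\det T=\epsilon^n$ and $m_1<n$. Then $V=L\oplus TL$ for generic $L\in\cL$.
\end{Lemma}

\begin{proof}
A generic $L$ contains no eigenvector, by Lemma~\ref{lem:gp}, and the form $\omega(Tx,y)$ on $L$ has locally maximal rank. The left kernel of this form is $R=L\cap T^{-1}L$, and its right kernel is $TR$. By maximality its derivative in any direction $\xi$ vanishes on $R\times TR$. This gives $\xi(x,y)=\xi(Tx,Ty)$ for all $x,y\in R$ and all $\xi$.

Suppose $R\ne0$. If $\epsilon=1$, taking $y=x$ gives $Tx=\pm x$. If $\epsilon=-1$, then $\dim R$ is even because $\det T=(-1)^n$, and $x\wedge y=Tx\wedge Ty$ shows that $R$ contains an invariant plane. In both cases $L$ contains an eigenvector, a contradiction.
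\end{proof}

Let $V=V'\oplus V''$ be a $T$-invariant decomposition, and let $L'\subset V'$ and $L''\subset V''$ have half dimension. Restriction gives a map
\[
\Phi(L',L''):\Hom_T(V',V'')\longrightarrow\Hom(L',V''/L'').
\]
When $L'$ and $L''$ define triples, its kernel is the space of morphisms.

\begin{Lemma}\label{lem:split}
{\rm(i)} If $\Phi(L',L'')$ and $\Phi(L'',L')$ are onto for one pair $(L',L'')$, then a generic $L\in\cG$ equals $g(L'\oplus L'')$ for a generic pair and an invertible $g$ commuting with $T$.

{\rm(ii)} Let $\star=\top$, $V'\perp V''$, and let $L',L''$ be Lagrangian. If $\Phi(L',L'')$ is onto, the same holds on the component of $\cL$ containing $L'\oplus L''$, with Lagrangian pairs and with $g$ an isometry.

{\rm(iii)} Let $V'\cong\C[\lambda]/(p)$ with $\deg p=4$, and let $V''$ be a triple annihilated by $p(T)$. Then $\Phi(L',L'')$ is bijective for a generic plane $L'$.
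\end{Lemma}

\begin{proof}
In (i) and (ii) the map $(g,L',L'')\mapsto g(L'\oplus L'')$ has a surjective differential at the given pair and $g=I$, so it is dominant. Indeed, moving $L'$ and $L''$ gives the diagonal blocks of a tangent vector, and moving $g$ gives the off-diagonal blocks. In (ii) one moves $g$ in the directions $f-f^{\dagger}$ with $f\in\Hom_T(V',V'')$.

In (iii) bijectivity is an open condition on $L'$. For $L'=\operatorname{span}\{1,\lambda\}$ the map is $v\mapsto(v+L'',\,Tv+L'')$ on $V''$, which is bijective.
\end{proof}

\subsection{Counting subtriples}

\begin{Lemma}\label{lem:count}
For generic $L\in\cG$, every subtriple $V_1$, of order $r$ and with Weyr vector $a$, satisfies
\[
\langle a,m-a\rangle\ge r(n-r).
\]
For $\star=\top$ and generic $L\in\cL$, the same holds for every nondegenerate subtriple.
\end{Lemma}

\begin{proof}
The invariant subspaces with Weyr vector $a$ are the images of the injective intertwiners from a fixed model. Two intertwiners have the same image exactly when they differ by an automorphism of the model. By \eqref{hom} these subspaces form a family of dimension $\langle a,m\rangle-\langle a,a\rangle$.

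For fixed $V_1$, the condition $\dim(L\cap V_1)\ge r$ has codimension $r(n-r)$ in $\cG$. If $V_1$ is nondegenerate and $L\in\cL$, the condition says that $L$ is a sum of Lagrangians of $V_1$ and $V_1^{\perp}$, and the codimension in $\cL$ is again $r(n-r)$. So each of the finitely many $a$ that violate the inequality occurs only on a subset of smaller dimension.
\end{proof}

\begin{Lemma}\label{lem:ineq}
Let $m\ge0$ be a nonincreasing vector with sum $2n$, with $m_1+m_2\le n$ and $m_5>0$. Let $m=a+b$ with $a,b\ge0$, $\sum a_i=2r$, $0<r<n$, $a_1\le r$ and $b_1\le n-r$. Then $\langle a,b\rangle<r(n-r)$.
\end{Lemma}

\begin{proof}
Take any set of indices on which $0<m_i\le\mu$, and let $\alpha,\beta$ be the sums of the $a_i$ and of the $b_i$ over it. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
\sum a_ib_i\le\mu\sum\Big(a_i-\frac{a_i^2}{m_i}\Big)\le\frac{\mu\alpha\beta}{\alpha+\beta}.
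\end{equation}
If $m_1\le n/2$, use all indices and $\mu=n/2$. The bound is $r(n-r)$. Equality would force $a$ to be proportional to $m$ and every nonzero $m_i$ to equal $n/2$, contrary to $m_5>0$.

If $m_1>n/2$, put $\mu=n-m_1$, so that $0<m_2\le\mu<n/2$, and put $\rho=n+\mu=\sum_{i\ge2}m_i$. Define $s\in[0,1]$ and $t\in(0,1)$ by $r-a_1=s\mu$ and $\sum_{i\ge2}a_i=t\rho$. Then $n-r-b_1=(1-s)\mu$, \ $r=t\rho-s\mu$ and $n-r=(1-t)\rho-(1-s)\mu$. Applying \eqref{cs} to the indices $i\ge2$ gives
\begin{align*}
r(n-r)-\langle a,b\rangle
&\ge\mu\rho\,[\,t(1-s)+s(1-t)\,]-3\mu^2s(1-s)-\mu\rho\,t(1-t)\\
&=\mu(n-2\mu)s(1-s)+\mu\rho(s-t)^2>0 .\qedhere
\end{align*}
\end{proof}

\section{Solving UP-QP}\label{sec:up}

The uniqueness problem for quadratic palindromic systems reads as follows.

\medskip
{\em\textbf{UP-QP}: Fix $\star$, $\epsilon$ and an admissible $J$. Let $\sigma(J)$ be the least value of $\dim\bS_{(X,J)}$ over all standard pairs $(X,J)$ of systems \eqref{pal}. Decide whether $\sigma(J)=1$.}

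\subsection{Case $\star=*$}

Here $\sigma(J)$ can be computed in all cases. Put
\[
c_{ij}=\max(m_i+m_j-n,\,0),\qquad h=\min(n-m_1,\ m_4+\dots+m_d),
\]
and let $\tau=h$ if $d\le4$, and $\tau=\min(h,1)$ if $d\ge5$.

\begin{Theorem}\label{thm:star}
Let $\star=*$ and let $J$ be admissible. Then
\begin{equation}\label{formula}
\sigma(J)=\tau+\sum_{i<j}c_{ij}^2 .
\end{equation}
A generic system with Jordan form $J$ attains this value. It is congruent to a block diagonal system with blocks of orders $n'=\sum_{i<j}c_{ij}$ and $n-n'$, one of which may be zero. For $n\ge3$, $\sigma(J)=1$ if and only if $d\ge5$ and $m_1+m_2\le n$.
\end{Theorem}

\begin{proof}
By Lemma~\ref{lem:end}(i) we must find $\dim\cE$ for generic $L\in\cG$. Put
\[
m'=\sum_{i<j}c_{ij}(e_i+e_j),\qquad m''=m-m',\qquad n''=n-n'.
\]
We first describe these vectors.

\emph{Case 1: $m_2+m_3\le n$.} Then $h=n-m_1$, and only the numbers $c_{1j}=\max(m_j-h,0)$ can be nonzero. Hence $m'_1=n'$, $m''_1=n''-h$, and $m''_j=\min(m_j,h)$ for $j\ge2$. We claim that $m''_1\ge m''_2$. If $m_2\le h$, then $m''=m$ and this is clear. If $m_2>h$, it follows from
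\[
n''+h=\sum_{j\ge2}\min(m_j,h)\ge3h .
\]
For $m_3\ge h$ this inequality holds because $m_4+\dots+m_d\ge h$. For $m_3<h$ it holds because the sum equals $h+2n-m_1-m_2$.

\emph{Case 2: $m_2+m_3>n$.} Then $h=m_4+\dots+m_d$, and the nonzero $c_{ij}$ are $c_{12},c_{13},c_{23}$. Hence $m''=(h,h,h,m_4,\dots,m_d)$ and $n''=2h$.

In both cases $m'$ and $m''$ are nonnegative and nonincreasing. So $V=V'\oplus V''$ with these Weyr vectors. Also $m'_1\le n'$ and $m''_1+m''_2\le n''$, so generic $L'$ and $L''$ define triples. Whenever $c_{ij}>0$ we have $m''_i+m''_j=n''$, and therefore
\begin{equation}\label{balance}
\langle m',m''\rangle=n'n''.
\end{equation}

Consider $V'$, with its monic polynomial $P(\lambda)$. In Case 1 we have $P(\lambda_1)=0$. Thus $P(\lambda)=(\lambda-\lambda_1)(\lambda I-N)$, where $N$ has the Weyr numbers $c_{1j}$. In Case 2 the largest invariant factor of $P$ is the cubic $g=\prod_{i\le3}(\lambda-\lambda_i)$. Thus $gP^{-1}$ is a monic pencil $\lambda I-N$. Comparing Smith forms shows that the Weyr numbers of $N$ are the $n'-m'_i$ with $i\le3$, that is, $c_{23},c_{13},c_{12}$.

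In both cases the coefficients of $P$ generate $\C[N]$. So all composition factors of $V'$ are scalar, and its endomorphism algebra is the centralizer of $N$, of dimension $\sum c_{ij}^2$.

Next consider $V''$. If $h=0$, it is zero. If $h>0$, then $m''$ has $d\ge4$ nonzero entries.

Suppose $d\ge5$. A proper subtriple of order $r$ with Weyr vector $a$ has $a_1\le r$. It also has $m''_1-a_1\le n''-r$, since $m''_1-a_1$ is at most the geometric multiplicity of $\lambda_1$ in the quotient. So $V''$ is generically irreducible by Lemmas~\ref{lem:count} and \ref{lem:ineq}.

Suppose $d=4$. Then $m''_1+m''_2\le n''$ forces $m''=(h,h,h,h)$, so $V''$ is a sum of $h$ copies of $\C[\lambda]/(p)$. Choose a generic plane in each copy. It misses every $\ker q(T)$, so it defines an irreducible triple. By Lemma~\ref{lem:split}(iii) the maps $\Phi$ between different copies are bijective. By Lemma~\ref{lem:split}(i) and induction, $V''$ is generically a sum of $h$ nonisomorphic irreducible triples of order two.

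Thus a generic $V''$ has no scalar composition factor, and its endomorphism algebra has dimension $\tau$ by Schur's lemma. There are then no nonzero morphisms between $V'$ and $V''$ in either direction. By \eqref{hom} and \eqref{balance} both maps $\Phi$ are bijective. By Lemma~\ref{lem:split}(i) a generic triple on $V$ is isomorphic to $V'\oplus V''$, which proves \eqref{formula}.

For Lagrangian $L$ this splitting is orthogonal. Indeed, a chain of subtriples from $V''$ to $V$ with scalar quotients gives such a chain in $(V'')^{\perp}$. So $(V'')^{\perp}$ projects to zero in $V''$, and it equals $V'$.

Finally let $n\ge3$. If $\tau=0$, then $\sum c_{ij}=n>1$. So $\sigma(J)=1$ means that $\tau=1$ and all $c_{ij}$ vanish. When they vanish, $\tau=1$ for $d\ge5$, and $\tau=n/2>1$ otherwise.
\end{proof}

\subsection{Case $\star=\top$}

By Lemma~\ref{lem:end}(iii) we must now also control isotropic subtriples. Call a triple $(V_1,T,L_1)$ \emph{rigid} if every $\epsilon$-symmetric form on $L_1$ is the restriction of a $T$-invariant $\epsilon$-symmetric form on $V_1$.

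\begin{Lemma}\label{lem:iso}
For generic $L\in\cL$, every isotropic subtriple is rigid.
\end{Lemma}

\begin{proof}
Fix a model $V_1$ of one of the finitely many similarity classes of invariant subspaces of even dimension. Consider the variety of all $(f,L_1,L)$ in which $f\in\Hom_T(V_1,V)$ is injective with isotropic image, $L_1\subset V_1$ has half dimension, and $fL_1\subset L\in\cL$. Divide it into finitely many smooth locally closed pieces. By generic smoothness, a generic $L$ is a regular value of the projection of every piece to $\cL$.

Take $(f,L_1,L)$ over such an $L$, and any $\epsilon$-symmetric form $\xi$ on $L$. There is a curve $(f_t,L_{1,t},L_t)$ through this point such that $L_t$ has the tangent $\xi$. Let $u,v\in L_1$, and let $u_t\in L_{1,t}$ be a curve through $u$. Since $\im f$ is isotropic,
\[
\xi(fu,fv)=\omega(\dot fu+f\dot u,\,fv)=\omega(\dot fu,fv).
\]
The last expression is a $T$-invariant form on all of $V_1$. Differentiating $\omega(f_tu,f_tv)=0$ shows that it is $\epsilon$-symmetric. As $\xi$ was arbitrary, the subtriple is rigid.
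\end{proof}

\begin{Lemma}\label{lem:rigid}
A nonzero rigid triple of type $\epsilon$ has a scalar subtriple.
\end{Lemma}

\begin{proof}
Let it be the triple of the system \eqref{pal}, and write $A_1^{\top}=M+G$ with $M$ symmetric and $G$ skew-symmetric. By \eqref{left} it suffices to find $v\ne0$ such that $Mv$, $Gv$ and $A_0v$ lie on one line. For then $YA_1^{\top}v\in L$ is annihilated by a monic quadratic in $T$.

Let $\Xi^{\top}=\epsilon\Xi$ be arbitrary. By rigidity $\Xi=Y^{\top}BY$, where $B^{\top}=\epsilon B$ and $T^{\top}BT=B$. Put $F=Y^{\top}BTY$, so that $F^{\top}=\epsilon Y^{\top}BT^{-1}Y$. Multiplying \eqref{left} on the left by $Y^{\top}BT^{-1}$ gives
\begin{equation}\label{key}
(F+F^{\top})M+(F-F^{\top})G+\Xi A_0=0 .
\end{equation}

Suppose $Mv=0$ for some $v\ne0$. Then $w=Gv\ne0$. Multiplying \eqref{key} by $w^{\top}$ on the left and by $v$ on the right gives $w^{\top}\Xi A_0v=0$. This holds for all $\Xi$, so $A_0v\in\C w$, as required.

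Suppose $M$ is nonsingular. Multiply \eqref{key} on the right by $M^{-1}G$ and take traces. The first two terms vanish, because $G$ is skew-symmetric and $GM^{-1}G$ is symmetric. So $Z=A_0M^{-1}G$ satisfies $\tr(\Xi Z)=0$ for all $\Xi$, that is, $Z^{\top}=-\epsilon Z$. On the other hand $Z^{\top}=-\epsilon GM^{-1}A_0$. Hence $M^{-1}A_0$ and $M^{-1}G$ commute, and we take a common eigenvector for $v$.
\end{proof}

We can now prove the criterion stated in the introduction.

\begin{Theorem}\label{thm:top}
Let $\star=\top$, let $J$ be admissible, and assume that $n\ge5$ or $d\ge5$. Then $\sigma(J)=1$ if and only if $d\ge5$ and one of the following holds:
\begin{itemize}
\item[{\rm(a)}] $m_1+m_2\le n$;
\item[{\rm(b)}] $m_1+m_2=n+1$, \ $m_2>m_3$, \ and \ $\lambda_1\lambda_2=-\epsilon$.
\end{itemize}
In that case a generic system with Jordan form $J$ is determined up to a scalar by its standard pair.
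\end{Theorem}

\begin{proof}
Note that $n\ge3$. Put $q_0=(\lambda-\lambda_1)(\lambda-\lambda_2)$ and $K=\ker q_0(T)$, so that $\dim K=m_1+m_2$.

\medskip
\emph{Sufficiency.} Let $L\in\cL$ be generic. In case (a), Lemma~\ref{lem:gp} and \eqref{nolag} show that there is no scalar subtriple.

In case (b), $q_0$ is the only monic quadratic whose kernel has dimension greater than $n$. Hence $q_0=q_0^{\vee}$. The triple $[q_0]$ does not have type $\epsilon$, since $q_0(0)=-\epsilon$. Apply Lemma~\ref{lem:gp} and \eqref{nolag} to the other kernels and to a hyperplane of $K$. It follows that $L\cap K$ is a line $\C x$, and that $V_x$ is the only scalar subtriple.

We exclude the two alternatives of Lemma~\ref{lem:end}(iii).

\smallskip
\emph{Step 1: there is no proper nondegenerate subtriple.} Suppose $V_1$ is one, of order $r$. Let $a$ and $b$ be the Weyr vectors of $V_1$ and $V_1^{\perp}$. Then $a+b=m$, and $\langle a,b\rangle\ge r(n-r)$ by Lemma~\ref{lem:count}. In case (a) this contradicts Lemma~\ref{lem:ineq}.

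In case (b), after exchanging the summands if necessary, we have $a_1+a_2>r$ and $b_1+b_2\le n-r$. As $a_1,a_2\le r$, both are positive. If $r=1$, then $V_1\cong[q_0]$ would have type $\epsilon$. So $r\ge2$, and Lemma~\ref{lem:ineq} applies to the decomposition $m-e_1-e_2=(a-e_1-e_2)+b$. It gives the contradiction
\[
\langle a,b\rangle<(r-1)(n-r)+b_1+b_2\le r(n-r).
\]

\smallskip
\emph{Step 2: in case (b), no isotropic subtriple of order two contains $V_x$.} If $\lambda_1\ne\lambda_2$, put $U_i=K\cap\im(T-\lambda_iI)$ for $i=1,2$. If $\lambda_1=\lambda_2$, put
\[
U_1=U_2=\{y\in K\mid (T-\lambda_1I)y\in\im(T-\lambda_1I)^2\}.
\]
Since $m_2>m_3$, there are Jordan blocks of size one at $\lambda_1$ and $\lambda_2$ in the first case, and a block of size two at $\lambda_1$ in the second. So $U_i\ne K$, and a generic $L$ has $x\notin U_1\cup U_2$.

Now fix an isotropic $x\in K\setminus(U_1\cup U_2)$, and let $L$ vary in $\cL_x$. The plane $V_x$ is isotropic, for otherwise it would be nondegenerate and $[q_0]$ would have type $\epsilon$. By the choice of $x$ it has a $T$-invariant complement $W$. Then
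\[
V=W^{\perp}\oplus V_x\oplus(W\cap V_x^{\perp}),
\]
and $T$ has the minimal polynomial $q_0^{\vee}=q_0$ on the plane $W^{\perp}$. So $V_0=V_x^{\perp}/V_x$, which has dimension $2(n-2)$, has the Weyr vector $m-2e_1-2e_2$. Any two entries of this vector add up to at most $n-2$, because $m_1+m_3\le n$ and $m_3+m_4\le n-1-m_5$.

If $\epsilon=-1$, then $m_2\ge3$, so this vector still has $d$ nonzero entries. Indeed, for $\lambda_1\ne\lambda_2$ we have $2m_2=n+1$ and $n-1=m_3+\dots+m_d\ge3$. For $\lambda_1=\lambda_2=\pm1$, the number $m_2-1=n-m_1$ is positive, and it is even because it is the rank of the skew-symmetric matrix $Q(\lambda_1)$.

For a monic quadratic $q$ put $U_q=\{y\in V_x^{\perp}\mid q(T)y\in V_x\}$. The subspace $U_q/\C x$ of $x^{\perp}/\C x$ has dimension at most $n-1$. For $\epsilon=-1$ it is not Lagrangian, by \eqref{nolag} applied to $V_0$. By Lemma~\ref{lem:gp}, a generic $L\in\cL_x$ therefore has $L\cap U_q=\C x$ for all $q$ whose roots are eigenvalues. But an isotropic subtriple of order two containing $V_x$ lies in one of these $U_q$ and meets $L$ in a plane.

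So for each $x$ the exceptional $L$ have codimension greater than $\nu$ in $\cL$. The isotropic lines of $K$ form a family of dimension $\nu$, and Step 2 follows.

\smallskip
\emph{Step 3: there is no proper isotropic subtriple of type $\epsilon$.} Suppose $V_1$ is one, of order $r$, and let $\omega_1$ be the form giving it its type. By Lemmas~\ref{lem:iso} and \ref{lem:rigid} it is rigid and has a scalar subtriple. This is impossible in case (a).

In case (b) we get $V_x\subset V_1$. Since $[q_0]$ does not have type $\epsilon$, the plane $V_x$ is isotropic for $\omega_1$. Hence $r\ge2$, and $r\ge3$ by Step 2. Let $W_1$ be the $\omega_1$-orthogonal complement of $V_x$ in $V_1$. Then $W_1/V_x$ is a nonzero triple of type $\epsilon$. We show that it is rigid.

An $\epsilon$-symmetric form on $(L_1\cap W_1)/\C x$ extends to an $\epsilon$-symmetric form on $L_1$ with $x$ in its kernel. By rigidity of $V_1$, the latter extends to an invariant $\epsilon$-symmetric form $\beta(u,v)=\omega_1(Zu,v)$ on $V_1$, where $Z$ commutes with $T$. From $\omega_1(Zx,L_1)=0$ we get $Zx\in L_1\cap K=\C x$. So $ZV_x\subset V_x$ and $\beta(V_x,W_1)=0$. Thus $\beta$ descends to $W_1/V_x$, which proves rigidity.

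By Lemma~\ref{lem:rigid}, $W_1/V_x$ has a scalar subtriple. Its preimage in $V_1$ contradicts Step 2. This proves sufficiency, together with the last statement of the theorem.

\medskip
\emph{Necessity.} Let $Q$ have $\dim\bS_{(X,T)}=1$. By Lemma~\ref{lem:end}(ii) its triple has no proper subtriple of type $\epsilon$.

\smallskip
\emph{Step 4: (a) or (b) holds.} For every $q$ the triple $[q]\oplus[q^{\vee}]$ has type $\epsilon$, since it belongs to the system $\bsmat 0&q(\lambda)\\ \epsilon\lambda^2q(1/\lambda)&0\esmat$. If $\dim\ker q(T)>n$, then $L$ meets both $\ker q(T)$ and $\ker q^{\vee}(T)$. Independent vectors in these two intersections would span a copy of $[q]\oplus[q^{\vee}]$. Moreover $[q]$ itself cannot have type $\epsilon$. Therefore
\begin{equation}\label{big}
\dim\ker q(T)>n\ \Longrightarrow\ q=q^{\vee},\quad \dim(L\cap\ker q(T))=1,\quad q(0)=-\epsilon .
\end{equation}

Suppose (a) fails. By \eqref{big}, $m_1+m_2=n+1$ and $\lambda_1\lambda_2=-\epsilon$. It remains to exclude $m_3=m_2$, so assume this equality.

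If $\lambda_3\ne\lambda_2$, then \eqref{big} applies to $(\lambda-\lambda_1)(\lambda-\lambda_3)$ and gives $\lambda_1\lambda_3=-\epsilon$, which is absurd. So $\lambda_3=\lambda_2$. If $\lambda_1\ne\pm1$, then $\lambda_2=1/\lambda_1$ and $w_2(\lambda_1)=w_2(\lambda_2)=m_3$, so $(\lambda-\lambda_1)^2$ violates \eqref{big}. Replacing $Q(\lambda)$ by $Q(-\lambda)$ if necessary, we may thus assume $\lambda_1=1$ and $\lambda_2=\lambda_3=-\epsilon$.

The system
\[
(\lambda-1)\begin{bmatrix}0&-\lambda-\epsilon\\ \lambda+\epsilon&\lambda-\epsilon\end{bmatrix}
\]
has the form \eqref{pal}. Its triple $R$ has the Weyr vector $2e_1+e_2+e_3$ and exactly one proper subtriple, with quotient $[q_0]$. The morphisms $R\to V$ form the kernel of a map $\Phi$, so by \eqref{hom} they form a space of dimension at least $2m_1+m_2+m_3-2n=2$. Those that are not injective factor through $[q_0]$, and by \eqref{big} they form a line. So $R$ embeds in $V$, a contradiction.

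\smallskip
\emph{Step 5: $d\ge5$.} Suppose $d\le4$, so that $n\ge5$. In case (a) we must have $m=(k,k,k,k)$ with $n=2k$ and $k\ge3$. In case (b), the relations $m_3+m_4=m_1+m_2-2$ and $m_3<m_2$ force $m=(k,k,k-1,k-1)$ with $n=2k-1$. Here $k=3$ is impossible, since it would give $\det T=p(0)^2\lambda_1\lambda_2=-\epsilon\ne\epsilon^n$. In both cases, therefore, $m_4\ge2$ and $m_1-2<n-4$.

Let $P=\C[\lambda]/(p)$, and let $P^{\vee}$ be its dual space, on which $T$ acts by the inverse transpose. Then $P^{\vee}\cong P$. Give $V'=P\oplus P^{\vee}$ the hyperbolic form. Removing two largest Jordan blocks at each eigenvalue preserves the conditions in the classification of isometries. Hence $V$ is an orthogonal sum $V'\oplus V''$, where $V''$ has the Weyr vector $m-(2,2,2,2)$ and $\det T|_{V''}=\epsilon^{n-4}$.

By Lemma~\ref{lem:adm}, each component of the variety of Lagrangians of $V''$ contains an $L''$ that defines a triple. Let $L'$ be the sum of a generic plane in $P$ and its annihilator in $P^{\vee}$. Then $L'$ is Lagrangian, and $\Phi(L',L'')$ is bijective by Lemma~\ref{lem:split}(iii). The sums $L'\oplus L''$ reach every component of $\cL$.

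By Lemma~\ref{lem:split}(ii), a generic $L\in\cL$ has a proper nondegenerate subtriple. So $\dim\cE^+\ge2$ generically, and hence for every $L$. This contradiction finishes the proof.
\end{proof}

When $\pm1$ are not eigenvalues, we can also measure the failure of condition (a).

\begin{Theorem}\label{thm:dec}
Let $\star=\top$, and let $J$ be admissible, with $d\ge5$ and without the eigenvalues $\pm1$. Put $c=\max(2m_1-n,0)$. Then
\[
\sigma(J)=1+\frac{c(c+\epsilon)}{2}.
\]
A generic system with Jordan form $J$ attains this value and is congruent to
\[
\diag\big((\lambda-\lambda_1)(\lambda-1/\lambda_1)B,\ \widehat Q(\lambda)\big),
\]
where $B=\epsilon B^{\top}$ has order $c$, and $\widehat Q$ is determined up to a scalar by its standard pair.
\end{Theorem}

\begin{proof}
The Weyr numbers come in equal pairs. So for $c=0$ this is case (a) of Theorem~\ref{thm:top}. Let $c>0$. Then $m_3<m_2$, so $\lambda_2=1/\lambda_1$. If $\epsilon=-1$, then $n$ and $c$ are even, because $Q(1)$ is skew-symmetric and nonsingular. So a nonsingular $B$ exists.

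Let $V'$ be the triple of $q_0(\lambda)B$. The systems with the same standard pair are the $q_0(\lambda)\widetilde B$ with $\widetilde B=\epsilon\widetilde B^{\top}$ nonsingular, so its parameter space has dimension $c(c+\epsilon)/2$. By the classification of isometries, $V$ is an orthogonal sum $V'\oplus V''$, where
\[
m''=(n-m_1,\ n-m_1,\ m_3,\dots,m_d),\qquad n''=2(n-m_1).
\]
This vector is nonincreasing, since $n-m_1=m_3+m_5+\cdots$.

By Lemma~\ref{lem:adm} and case (a) of Theorem~\ref{thm:top}, a generic Lagrangian $L''$ defines a triple with a one-dimensional parameter space and no scalar subtriple. So there are no nonzero morphisms $V'\to V''$ and, by taking adjoints, none in the other direction. Since $\langle c(e_1+e_2),m''\rangle=cn''$, the map $\Phi(L',L'')$ is bijective. Lemma~\ref{lem:split}(ii), with $L''$ taken in each component, completes the proof.
\end{proof}

We add three comments.
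\begin{enumerate}
\item The generic dimension in Theorem~\ref{thm:star} is the same for every form $\omega$ that occurs for $J$. So it does not depend on the sign characteristic.

\item Theorems~\ref{thm:top} and \ref{thm:dec} give the same values of $\sigma(J)$ for real systems, provided that $J$ belongs to some real system. In that case $T$, $S$ and one Lagrangian can be taken real. The real Lagrangians are then Zariski dense in a component of $\cL$, and the real parameter space is a real form of $\bS_{(X,T)}$.

\item The bound $n\ge5$ in Theorem~\ref{thm:top} cannot be lowered. Let $R(\lambda)$ be a $\top$-palindromic system of order two with an irreducible triple. Then $R(\lambda)\otimes\bsmat0&1\\-1&0\esmat$ is $\top$-anti-palindromic, with $n=d=4$. Its algebra $\cE$ is $\C^{2\times2}$ with the symplectic adjoint, so $\cE^+=\C I$.
\end{enumerate}

\section{Examples}\label{sec:ex}

\textbf{Example 1.}\quad Let $n=6$, and let the eigenvalues be real reciprocal pairs different from $\pm1$. Theorems~\ref{thm:star}--\ref{thm:dec} give the following values of $\sigma(J)$, whether or not $J$ is diagonal.
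\begin{center}
\begin{tabular}{lccc}
\toprule
$m$ & $\star=*$ & $\star=\top$, $\epsilon=1$ & $\star=\top$, $\epsilon=-1$\\
\midrule
$(2,2,2,2,2,2)$ & $1$ & $1$ & $1$\\
$(3,3,2,2,1,1)$ & $1$ & $1$ & $1$\\
$(4,4,1,1,1,1)$ & $5$ & $4$ & $2$\\
$(3,3,3,3)$ & $3$ & $\ge2$ & $\ge2$\\
\bottomrule
\end{tabular}
\end{center}

\medskip
\textbf{Example 2.}\quad Let $n=5$ and $J=\diag(I_4,-I_2,2,\frac12,3,\frac13)$, so that $m=(4,2,1,1,1,1)$. This form is admissible for $\top$-palindromic systems by Lemma~\ref{lem:adm}. Every such system has constant nonzero vectors $v,w$ with $Q(\lambda)v=(\lambda^2-1)w$. Nevertheless condition (b) holds, so a generic one is determined up to a scalar by its eigenpairs. No $*$-palindromic system with this Jordan form is so determined, since \eqref{formula} gives the value $2$.

\medskip
\textbf{Example 3.}\quad Let $n\ge3$, let $N$ be the nilpotent Jordan block of order $n$, and let $F$ be the reversal permutation matrix. The system
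\[
Q(\lambda)=F\big((\lambda^2-3\lambda+1)I-\lambda N\big)
\]
is $\top$-palindromic. Both of its eigenvalues have geometric multiplicity one, so $\sigma(J)=1$ by Theorem~\ref{thm:top}. For this particular system, however, $\cE\cong\C[N]$. Every $Q(\lambda)g(N)=g(N)^{\top}Q(\lambda)$, with $g$ a polynomial and $g(0)\ne0$, is palindromic and has the same standard pair. Hence $\dim\bS_{(X,J)}=n$, and genericity cannot be dropped from our theorems.

Since $\C[N]$ has no idempotents other than $0$ and $I$, this system cannot be block diagonalized by congruence. Thus the lower bound $\frac12\dim\bS_{(X,J)}$ on the number of blocks in \cite[Theorem 3.3]{CQ} needs a further hypothesis when $J$ is defective. We have not used that bound.

\section{Conclusion}\label{sec:con}

For $n\ge5$ and each of the four palindromic structures, we have characterized the Jordan forms for which the inverse problem with all eigenpairs prescribed can have a solution that is unique up to a scalar. For those forms uniqueness is generic, and for the others no choice of eigenvectors gives it. The least dimension of the solution space was computed for all Jordan forms when $\star=*$, and for those with $d\ge5$ and without the eigenvalues $\pm1$ when $\star=\top$. For the remaining Jordan forms with $\star=\top$ and $n\ge5$, we have decided only whether it equals one.

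\end{document}
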